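# An Elementary Proof of Finite-Sample Correctness for Projection Diagnostics of Asymmetry and Tail-Ratio Departure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Banerjee and Deb (2026), the finite-sample correctness of their four-regime classifier based on projected quantiles. The proof uses no empirical-process theory and imports no concentration inequality. The two tails of a sample quantile are bounded by complementary parts of one binomial expansion, and one linear inequality then controls both diagnostics. The theorem and the accompanying uniform bounds follow together, with smaller constants. We also make explicit a sample-size condition used in the original proof, and show that it can be absorbed into the constant but cannot simply be omitted.

**Keywords:** Binomial distribution; Directional skewness; Finite-sample bounds; Sample quantiles; Tail ratio

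## 1 Introduction

Ratios of quantile spacings are among the oldest measures of distributional shape. Bowley's coefficient and its extensions describe asymmetry (Hinkley, 1975), while ratios of interquantile ranges describe tail weight (Ruppert, 1987). For multivariate data, Malkovich and Afifi (1973) optimized moment-based shape measures over projections, and Kong and Mizera (2012) developed the use of projected quantiles. Banerjee and Deb (2026), hereafter BD, combined these ideas into a rule that assigns a distribution to one of four regimes. Their Theorem 4 shows that, for $n$ observations and $m$ directions, the rule is correct with high probability once the regimes are separated by a multiple of $\sqrt{\log(2m)/n}$.

The only proof of this theorem known to us is the original one. It starts from the inequality of Dvoretzky et al. (1956) with the constant of Massart (1990), and passes through five intermediate results. Reeve (2024) has given a shorter, martingale-based proof of that inequality. Bounds uniform over all directions and levels are also available (Ahidar-Coutrix, 2026), at the cost of further empirical-process theory.

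The classifier, however, reads only finitely many quantiles, and classical pointwise ideas suffice. Reducing a quantile deviation to two binomial counts is standard. Serfling (1980, Theorem 2.3.2) combines this reduction with the inequality of Hoeffding (1963), which gives Lemma 1 below with an extra factor of two. Comparing binomial probabilities term by term is the change-of-measure form of the argument of Chernoff (1952); see Arratia and Gordon (1989). Studying a ratio $\rho=N/D$ through the linear expression $\widehat N-\rho\widehat D$ is the device of Fieller (1954). We claim none of these ideas as new, and we keep BD's order of passing from quantiles to ratios to thresholds.

Our aim is a complete proof with as little machinery as possible. It has three features. First, the probability estimate needs only one derivative and the binomial theorem. Second, skewness and tail ratios are handled by the same inequality. Third, every conclusion holds on a single event, so no failure probabilities have to be recombined and no regimes have to be treated separately.

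Section 2 recalls the diagnostics and the classifier. Section 3 proves the theorem and examines the sample-size condition. Section 4 compares the argument with existing ones, and Section 5 concludes.

## 2 Mathematical framework

Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb R^p$, and fix a center $\theta$. Let $\mathcal U_m$ be a set of $m$ unit vectors. If these are drawn independently of the data, we condition on them. Write $F_u$ for the distribution function of $u^\top(X-\theta)$ and $\widehat F_u$ for its empirical version. For $0<b<1$, put

$$
Q_b(u)=\inf\{y:F_u(y)\ge b\},\qquad \widehat Q_b(u)=\inf\{y:\widehat F_u(y)\ge b\}.
$$

### 2.1 Directional functionals and their maxima

Fix a finite set $\mathcal A_S\subset(0,1/2)$, a level $q\in(0,1/2)$, and a reference value $\tau_q^0$. For $a\in\mathcal A_S$, the directional skewness and tail ratio are

$$
\gamma_a(u)=\frac{Q_{1-a}(u)+Q_a(u)-2Q_{1/2}(u)}{Q_{1-a}(u)-Q_a(u)},\qquad
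\tau_q(u)=\frac{Q_{1-q}(u)-Q_q(u)}{Q_{3/4}(u)-Q_{1/4}(u)}. \tag{1}
$$

They involve only the levels in $\mathcal A^\star=\{1/4,1/2,3/4,q,1-q\}\cup\{a,1-a:a\in\mathcal A_S\}$. The two summaries are

$$
S=\max_{u\in\mathcal U_m}\max_{a\in\mathcal A_S}|\gamma_a(u)|,\qquad
T=\max_{u\in\mathcal U_m}|\tau_q(u)-\tau_q^0|.
$$

A hat on any of these quantities means that $Q$ is replaced by $\widehat Q$. The ratios are translation invariant, so estimating $\theta$ does not change them.

### 2.2 The four-regime classifier

Fix $\Delta_S,\Delta_T>0$. We call a distribution *separated* if $S\in\{0\}\cup[\Delta_S,\infty)$ and $T\in\{0\}\cup[\Delta_T,\infty)$. Its class $\mathcal C$ is $\mathcal C_0$, $\mathcal C_S$, $\mathcal C_T$ or $\mathcal C_{ST}$, according as neither summary, only $S$, only $T$, or both are nonzero.

Given thresholds $0<\lambda_S<\Delta_S$ and $0<\lambda_T<\Delta_T$, the classifier $\widehat{\mathcal C}$ declares $S$ nonzero when $\widehat S\ge\lambda_S$, and $T$ nonzero when $\widehat T\ge\lambda_T$. A vanishing empirical denominator counts as an error. The margin is

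$$
\mu=\min\{\lambda_S,\ \Delta_S-\lambda_S,\ \lambda_T,\ \Delta_T-\lambda_T\}.
$$

## 3 Theoretical results

We work under Assumption 2 of BD, restated here.

**Assumption 1** (Quantile regularity). *There are positive constants $c_0,C_0,\eta_0,d_0$ such that, for all $u\in\mathcal U_m$ and $b\in\mathcal A^\star$:*

- *$F_u(Q_b(u))=b$, and $F_u$ has a density that is at least $c_0$ on $[Q_b(u)-\eta_0,\,Q_b(u)+\eta_0]$;*
- *$|Q_b(u)|\le C_0$;*
- *every denominator in (1) is at least $d_0$.*

### 3.1 Control of a single projected quantile

The first result bounds both tails of a sample quantile in one sum.

**Lemma 1** (Two-sided quantile bound). *Under Assumption 1, for $u\in\mathcal U_m$, $b\in\mathcal A^\star$ and $0<r\le\eta_0$,*

$$
\mathbb P\{|\widehat Q_b(u)-Q_b(u)|>r\}\le e^{-2nc_0^2r^2}.
$$

*Proof.* Let $w_k(x)=\binom nk x^k(1-x)^{n-k}$. On $(0,1)$,

$$
\frac{d}{dx}\log w_k(x)=\frac{k-nx}{x(1-x)}.
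$$

Since $x(1-x)\le1/4$, this derivative is at least $4n(b-x)$ when $x\le b\le k/n$, and at most $4n(b-x)$ when $k/n\le b\le x$. In either case, integrating between $x$ and $b$ gives

$$
w_k(x)\le e^{-2n(x-b)^2}w_k(b), \tag{2}
$$

and continuity covers the endpoints $x=0$ and $x=1$.

Put $x_\pm=F_u(Q_b(u)\pm r)$, so that $x_-\le b-c_0r$ and $x_+\ge b+c_0r$. We have $\widehat Q_b(u)\le y$ exactly when the $\mathrm{Binomial}(n,F_u(y))$ count $n\widehat F_u(y)$ is at least $nb$. Hence, by (2),

$$
\mathbb P\{|\widehat Q_b(u)-Q_b(u)|>r\}
\le\sum_{k\ge nb}w_k(x_-)+\sum_{k<nb}w_k(x_+)
\le e^{-2nc_0^2r^2}\sum_{k=0}^n w_k(b).
$$

The last sum equals one. ∎

### 3.2 Correctness of the four-regime diagnostic

For $\eta\in(0,1)$, define

$$
r=\frac1{c_0}\sqrt{\frac{\log(m|\mathcal A^\star|/\eta)}{2n}},\qquad
\varepsilon=\frac{8(d_0+C_0)}{d_0^2}\,r=C_*\sqrt{\frac{\log(m|\mathcal A^\star|/\eta)}{n}},
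$$

where $C_*=4\sqrt2\,(d_0+C_0)/(c_0d_0^2)$. Where BD's proofs take $n$ to be large enough, we use the explicit condition

$$
r\le\min\{\eta_0,\ d_0/4\}. \tag{3}
$$

Section 4 checks that this is weaker than the condition they use.

**Theorem 1** (Uniform control and finite-sample correctness). *Suppose Assumption 1 and (3) hold. With probability at least $1-\eta$, all empirical denominators are positive and both of the following statements hold.*

*(i) For all $u\in\mathcal U_m$ and $a\in\mathcal A_S$, each of*

$$
|\widehat\gamma_a(u)-\gamma_a(u)|,\qquad|\widehat\tau_q(u)-\tau_q(u)|,\qquad|\widehat S-S|,\qquad|\widehat T-T|
$$

*is at most $\varepsilon$.*

*(ii) If the distribution is separated and $\varepsilon<\mu$, then $\widehat{\mathcal C}=\mathcal C$. For $\lambda_S=\Delta_S/2$ and $\lambda_T=\Delta_T/2$, this condition reads $\varepsilon<\frac12\min\{\Delta_S,\Delta_T\}$.*

*Proof.* By Lemma 1 and a union bound, with probability at least $1-\eta$ all $m|\mathcal A^\star|$ empirical quantiles lie within $r$ of their population values. Assume this event occurs.

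Let $\rho=N/D$ be any ratio in (1), with numerator $N$ and denominator $D$. Then $|\widehat N-N|\le4r$ and $|\widehat D-D|\le2r$, so $\widehat D\ge d_0/2$ by (3). Also $|N|\le2C_0$; for skewness this holds because the median lies between the other two quantiles. Thus $|\rho|\le2C_0/d_0$. Since $N-\rho D=0$,

$$
|\widehat N-\rho\widehat D|=|(\widehat N-N)-\rho(\widehat D-D)|
\le\Big(4+\frac{4C_0}{d_0}\Big)r=\frac{\varepsilon d_0}{2}\le\varepsilon\widehat D. \tag{4}
$$

Therefore $|\widehat\rho-\rho|\le\varepsilon$. Every term in the maxima defining $S$ and $T$ moves by at most $\varepsilon$, and hence so do the maxima. This proves (i).

For a separated distribution, $S$ and $T$ lie at distance at least $\mu>\varepsilon$ from their respective thresholds. Each estimate is therefore on the same side of its threshold as its population value, which proves (ii). ∎

BD express their margin condition through

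$$
a_{n,m}(\eta)=C\sqrt{\log(2m|\mathcal A^\star|/\eta)/n},
$$

with $C$ a sufficiently large constant. In that form, condition (3) can be absorbed into $C$.

**Corollary 1** (Correctness from the margin condition alone). *Suppose Assumption 1 holds, the distribution is separated, and $\mu\le1$. Let $C\ge\max\{C_*,1/(c_0\eta_0)\}$. If $a_{n,m}(\eta)<\mu$, then $\mathbb P(\widehat{\mathcal C}=\mathcal C)\ge1-\eta$.*

*Proof.* We have $8r/d_0\le\varepsilon\le a_{n,m}(\eta)<\mu\le1$ and $r/\eta_0\le a_{n,m}(\eta)<1$. So (3) holds and Theorem 1(ii) applies. ∎

The restriction $\mu\le1$ excludes only degenerate rules. Indeed $\widehat S\le1$, so a rule that can ever report skewness has $\mu\le\lambda_S\le1$. With no bound on $\mu$, the margin condition would admit $n=1$, where every empirical ratio is $0/0$.

**Corollary 2** (Consistency for a growing direction set). *Let $m=m_n$ with $\log m_n=o(n)$. Suppose that Assumption 1 and separation hold for every $n$, with constants, levels and thresholds not depending on $n$. Then $\mathbb P(\widehat{\mathcal C}=\mathcal C)\to1$.*

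*Proof.* Take $\eta=1/n$. Then $r\to0$ and $\varepsilon\to0$, so Theorem 1(ii) applies for all large $n$. ∎

**Remark 1** (Approximate regimes). The proof of (ii) uses only $|S-\lambda_S|>\varepsilon$ and $|T-\lambda_T|>\varepsilon$. It therefore also covers BD's approximate regimes, in which a null summary is small but need not vanish.

### 3.3 Necessity of a sample-size condition

As printed, Theorems 2–4 of BD use constants depending only on $c_0,C_0,d_0$. They do not repeat the proviso involving $\eta_0$ from their Lemma 4, although their proofs rely on it. The next example shows that $\eta_0$ must enter somewhere, either as in (3) or through the constant as in Corollary 1. The example plays no part in the proof of Theorem 1.

**Proposition 1** (Dependence on the regularity radius). *Take $\mathcal U_1=\{e_1\}$, $\theta=0$, $\mathcal A_S=\{1/4\}$, $q=1/4$, $\tau_q^0=1$, $\Delta_S=\Delta_T=1/2$ and $\lambda_S=\lambda_T=1/4$. For each $n$ there is a distribution in $\mathcal C_0$ satisfying Assumption 1 with $c_0=1/4$, $C_0=d_0=2$ and $\eta_0=1/(8n)$, such that along this sequence*

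$$
\liminf_{n\to\infty}\mathbb P(\widehat{\mathcal C}\ne\mathcal C_0)\ge3/4.
$$

*Proof.* Put $h=1/(8n)$. Let the first coordinate of $X$ have density $1$ on $[-h,h]$ and density $1/2-h$ on $[-2,-1]\cup[1,2]$. Its median is zero, and

$$
Q_{3/4}=-Q_{1/4}=2-\frac1{2-4h}\in[4/3,\,3/2].
$$

Assumption 1 therefore holds with the stated constants, and $S=T=0$.

With probability at least $1-2nh=3/4$, no projected observation falls in $[-h,h]$, and then $|\widehat Q_{1/2}|\ge1$. Each outer interval has mass at least $3/8$. By Chebyshev's inequality, with probability tending to one each contains more than $n/4$ observations, and then $\widehat Q_{1/4}\in[-2,-1]$ and $\widehat Q_{3/4}\in[1,2]$. When both events occur,

$$
\widehat S\ge\frac{2|\widehat Q_{1/2}|-|\widehat Q_{1/4}+\widehat Q_{3/4}|}{4}\ge\frac14=\lambda_S,
$$

so the classifier wrongly reports skewness. ∎

If $C$ depends only on $c_0,C_0,d_0$, then $a_{n,1}(1/2)\to0$ in this example. The margin condition thus holds for large $n$ with $\eta=1/2$, yet the error probability exceeds $1/2$.

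## 4 Comparison against existing proofs

We first check that no strength has been lost. BD's proofs use the quantile radius

$$
\delta_n=\frac{\sqrt2}{c_0}\sqrt{\frac{\log(2m|\mathcal A^\star|/\eta)}{n}}>2r.
$$

They need $\delta_n\le\eta_0$ to invert the distribution function, and $\delta_n\le d_0/4$ to keep the empirical denominators at least $d_0/2$. These requirements imply (3). The constants their proofs produce for the tail ratio and for skewness are

$$
C_\tau=\frac{4\sqrt2\,(d_0+2C_0)}{c_0d_0^2},\qquad C_\gamma=2C_\tau,
$$

and both exceed $C_*$. Their hypothesis $a_{n,m}(\eta)<\mu$ therefore implies $\varepsilon<\mu$. Consequently Theorem 1(ii) gives their Theorem 4, Theorem 1(i) gives their Theorems 2 and 3 and Corollary 4, and Corollary 2 gives their Corollary 5.

The table shows what replaces each part of the original argument.

| Step | Banerjee and Deb (2026) | Present proof |
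|---|---|---|
| Quantile control | Dvoretzky–Kiefer–Wolfowitz–Massart inequality, then Lemma 4 | Lemma 1, proved from the binomial formula |
| Ratio control | Two quotient expansions and a corollary (Theorems 2 and 3, Corollary 4) | Inequality (4) |
| Classification | Four cases (Lemma 5), then a combination of two events | One distance comparison on the same event |

The largest saving is in the first row, where a theorem about the entire empirical distribution function is replaced by a finite sum. Substituting the proof of Reeve (2024) into BD's argument would still require a reverse martingale, Doob's maximal inequality and a minimax lemma. Substituting Serfling's bound comes closer to our route. Its usual proof, however, needs Hoeffding's moment-generating-function estimate, an optimized exponential Markov inequality, and a separate application to each tail. Inequality (2) replaces these steps and removes the factor of two. Neither substitution would affect the other two rows.

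## 5 Conclusions

The finite-sample guarantee for the four-regime diagnostic follows from one binomial comparison and one linear inequality. The same argument yields the uniform error bounds and consistency, with explicit constants and an explicit sample-size requirement.

Like the original theorem, the result concerns independent observations, directions chosen independently of the data, and deterministic thresholds. It does not address simulation-calibrated thresholds or data-adaptive directions. BD's results on random-direction detection and rank-one alternatives are logically separate from the classification theorem and have not been revisited.
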